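# Sharp Gaps Between Sequential and Fixed Design Log-Loss Regrets Under Equal Shattering Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequential minimax regret $r_T^a$ of a hypothesis class is never smaller than its fixed design regret $r_T^*$. Wu, Heidari, Grama and Szpankowski asked whether, for binary labels and logarithmic loss, the two agree up to polylogarithmic factors whenever the fat-shattering and sequential fat-shattering numbers have the same order. We show that they need not, even if these numbers are equal at every scale, and we determine how large the gap can be. Under that hypothesis, (i) the worst ratio $r_T^a/(1+r_T^*)$ at a given horizon is $\Theta((T/\log T)^{1/3})$; and (ii) a single class can have ratio $\Theta(T^{3-2\sqrt2})$ at all horizons, while no larger exponent can persist. We also show that (iii) measuring shattering on a transformed probability scale does not close the gap. Every transformation allows the exponent $(5-\sqrt{17})/4$ at arbitrarily large horizons, and an explicit transformation allows no more.**

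## I. Introduction

In universal source coding, the worst case regret of a class of sources is the logarithm of its Shtarkov sum [2]. In online learning the labels come with features, and the regret depends on whether the features are known in advance. Wu, Heidari, Grama and Szpankowski [1] compared the two settings under logarithmic loss. They found regrets of the same order for a family of generalized linear predictors. For thresholds, they found a logarithmic fixed design regret and a linear sequential regret.

Thresholds shatter arbitrarily deep trees but no pair of points. This led to the question, posed in [1, Problem 1], of whether a mismatch between shattering numbers is the only possible cause of a large gap.

*a) Regrets and Shtarkov Sums:* Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nonempty, where $h(x)$ is the probability assigned to the label $1$. A *feature tree* $\mathbf x$ of depth $T$ specifies a feature $x_t=x_t(y^{t-1})$ for each $t\le T$ and each history $y^{t-1}\in\{0,1\}^{t-1}$. It is a *fixed design* if no $x_t$ depends on the history. Put

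$$P_h(y^T)=\prod_{t=1}^T h(x_t)^{y_t}(1-h(x_t))^{1-y_t},\qquad S(\mathcal H|\mathbf x)=\sum_{y^T}\sup_{h\in\mathcal H}P_h(y^T).$$

By [2] and [3], respectively, the fixed design and sequential maximal minimax regrets are

$$r_T^*=\sup_{\text{fixed designs}}\log S(\mathcal H|\mathbf x),\qquad r_T^a=\sup_{\text{feature trees}}\log S(\mathcal H|\mathbf x).$$

Logarithms are natural unless marked. Both regrets are nondecreasing in $T$, and $0\le r_T^*\le r_T^a\le T\log2$.

*b) Regrets and Shattering Numbers:* Attach a feature $x_v$ and a *witness interval* $[a_v,b_v]$, with $a_v<b_v$, to each internal node $v$ of a complete binary tree. A real-valued class $\mathcal F$ *shatters* the tree if for every path there is an $f\in\mathcal F$ with $f(x_v)\le a_v$ wherever the path turns left and $f(x_v)\ge b_v$ wherever it turns right.

The sequential fat-shattering number $\mathrm{sfat}_\gamma(\mathcal F)$ is the supremum of the depths of shattered trees whose intervals have length at least $\gamma$ [4]. The fat-shattering number $\mathrm{fat}_\gamma(\mathcal F)$ is defined in the same way using *constant* trees, whose features and intervals depend only on the depth of the node.

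Bilodeau, Foster and Roy [5] proved that sequential entropy $O(\gamma^{-p})$ gives regret $O(T^{p/(p+1)})$. They also showed that this entropy does not determine the regret. The bound of [6] gives the same rate, with extra logarithmic factors, when $\mathrm{sfat}_\gamma=O(\gamma^{-p})$. Jia, Polyanskiy and Rakhlin [7] showed that sequential entropy on the square-root scale determines $r_T^a$ up to logarithmic factors when it grows polynomially with exponent at most two. These results relate the sequential regret to a complexity measure. To our knowledge, the comparison requested in [1] has remained open.

*c) Main Contributions:* We answer the shattering question of [1] in the negative and find the sharp inequalities that hold in its place. Theorem 1 treats a given horizon and Theorem 2 treats growth rates. Both are tight up to constant factors. Theorem 3 shows that no change of probability scale, including the square-root scale, restores a polylogarithmic bound, and it identifies the best achievable exponent.

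## II. Main Results

We first make the hypothesis of [1, Problem 1] precise. For $K\ge1$, a class $\mathcal F$ is called *$K$-balanced* if

$$\mathrm{sfat}_{K\gamma}(\mathcal F)\le K\,\mathrm{fat}_\gamma(\mathcal F)\quad\text{for all }\gamma>0 .$$

Thus $1$-balanced means that the two numbers are equal at every scale. Our upper bounds allow any $K$, and our examples have $K=1$. Throughout, $c$ and $C$ denote positive absolute constants and $C_K$ a constant depending only on $K$. Their values may change between occurrences.

**Theorem 1** (A Given Horizon)**.** *Let $T\ge2$.*

*(i) Every $K$-balanced class satisfies*

$$r_T^a\le C_K\,T^{1/3}(1+r_T^*)^{2/3},\tag{1}$$

$$r_T^a\le C_K\,(T/\log T)^{1/3}(1+r_T^*).\tag{2}$$

*(ii) For every $\rho\in[\log T,T]$ there is a finite $1$-balanced class with $r_T^*\le C\rho$ and $r_T^a\ge c\,T^{1/3}\rho^{2/3}$.*

Taking $\rho=\log T$ shows that (2) is tight. The classes in part (ii) depend on $T$. The next theorem concerns a single class at all horizons. For $0<\alpha<1$, define

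$$\beta(\alpha)=\begin{cases}2\alpha/(1+\alpha),&\alpha\le1/2,\\ 1/(2-\alpha),&\alpha\ge1/2.\end{cases}$$

**Theorem 2** (All Horizons)**.** *Let $0<\alpha<1$.*

*(i) If a $K$-balanced class has $r_T^*=O(T^\alpha)$, then $r_T^a=O(T^{\beta(\alpha)})$.*

*(ii) There is a $1$-balanced class, with finite shattering numbers at every scale, for which $r_T^*=\Theta(T^\alpha)$ and $r_T^a=\Theta(T^{\beta(\alpha)})$. For $\alpha=\sqrt2-1$ this gives*

$$r_T^a/r_T^*=\Theta\big(T^{3-2\sqrt2}\big).$$

*(iii) For every $K$-balanced class and every $\varepsilon>0$, we have $r_T^a\le T^{3-2\sqrt2+\varepsilon}(1+r_T^*)$ for infinitely many $T$.*

The examples combine the embedding of thresholds suggested in [1] with the sensitivity of logarithmic loss near zero exploited in [5], [6]. Thresholds with values near $0$ create the sequential regret. A cube with values near $1/2$ raises the fat-shattering number to the sequential one at a much smaller cost in regret.

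One may therefore try to repair the hypothesis by magnifying the ends of $[0,1]$, as in [7]. This amounts to requiring that $\phi\circ\mathcal H=\{\phi\circ h:h\in\mathcal H\}$ be balanced for a suitable $\phi$. The regrets below are still those of $\mathcal H$.

**Theorem 3** (Changes of Scale)**.** *Let $\theta=(5-\sqrt{17})/4\approx0.219$ and $s=1-\theta$.*

*(i) For every function $\phi:[0,1]\to\mathbb R$, there are arbitrarily large $T$ for which some finite class $\mathcal H$ has $\phi\circ\mathcal H$ $1$-balanced and*

$$r_T^a\ge c\,(T/\log T)^\theta(1+r_T^*).$$

*(ii) Let $\phi(p)=p^s-(1-p)^s$. If $\phi\circ\mathcal H$ is $K$-balanced, then for all $T\ge2$,*

$$r_T^a\le C_K\,T^\theta(\log T)^3(1+r_T^*).$$

Theorem 3 determines the exponent but leaves the logarithmic factor open. Our lemmas also give a stronger hypothesis under which the comparison proposed in [1] does hold. Write $\mathcal F\wedge\mu=\{\min(f,\mu):f\in\mathcal F\}$.

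**Proposition 1.** *If $\mathcal H\wedge\mu$ and $(1-\mathcal H)\wedge\mu$ are $K$-balanced for every $\mu\in(0,1]$, then $r_T^a\le C_K(\log T)^3(1+r_T^*)$ for all $T\ge2$.*

## III. Proof of the Main Results

### A. Proof of Theorem 1

We prove four lemmas, which also serve for the other theorems. Define

$$m(a,b)=\min(b,1-a),\qquad M_T(d,\eta,\gamma)=\min\{d,\ \eta\sqrt{dT},\ \gamma T\}.$$

If $\gamma\le\min(1,\eta)$, then $M_T(d,\eta,\gamma)=\gamma T$ for all $d\ge T$. Hence the bounds below involving $M_T$ also apply to infinite shattering numbers.

**Lemma 1.** *Let $0<\gamma\le\eta$. Suppose that $\mathcal H$ shatters a tree of depth $d\ge1$ whose witness intervals $[a,b]$ all satisfy $b-a\ge\gamma$ and $b-a\ge\eta\sqrt{m(a,b)}$.*

*(a) We have $r_T^a\ge cM_T(d,\eta,\gamma)$. If the tree is constant, the same bound holds for $r_T^*$.*

*(b) For every integer $n\ge1$ with $n2^d\le T$, we have $r_T^*\ge cd\min\{1,\eta\sqrt n,\gamma n\}$.*

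*Proof:* Fix $n\ge1$ and put $\tau=\min\{1,\eta\sqrt n,\gamma n\}$. We first build a test that uses $n$ labels at one node with interval $[a,b]$. By exchanging the labels, we may assume $m(a,b)=b$.

Let $\sigma=\sqrt{1+nb}$ and $\delta=\min(b-a,\sigma/n)$. Let $W$ be the set of integers in $[0,n-1]$ within $3\sigma$ of $(n-1)a$, so that $|W|\le7\sigma$. The function $F_k(p)=\Pr[\mathrm{Bin}(n,p)>k]$ has derivative

$$F_k'(p)=n\Pr[\mathrm{Bin}(n-1,p)=k].$$

For $p\in[a,a+\delta]$, the latter binomial has mean within $\sigma$ of $(n-1)a$ and variance at most $\sigma^2$. Chebyshev's inequality gives $\sum_{k\in W}F_k'(p)\ge3n/4$. Integrating, we find a $k$ with

$$F_k(b)-F_k(a)\ge\frac{3n\delta}{28\sigma}\ge\frac{\tau}{14},$$

where we used $\sigma\le\sqrt2\max(1,\sqrt{nb})$.

The test turns right if more than $k$ labels equal $1$. Since $F_k$ is increasing, it turns left with probability at least $q_0=1-F_k(a)$ when $h(x_v)\le a$. It turns right with probability at least $q_1=F_k(b)$ when $h(x_v)\ge b$. At every node, $q_0+q_1\ge1+\tau/14$.

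Now walk down the tree according to these tests, with separate labels for each node. Let $E_\omega$ be the event that the walk follows the path $\omega$, and let $h_\omega$ realize that path. The events are disjoint, and $P_{h_\omega}(E_\omega)$ is at least the product of the corresponding $q$'s. Summing from the leaves upward gives

$$S(\mathcal H|\mathbf x)\ge\sum_\omega P_{h_\omega}(E_\omega)\ge(1+\tau/14)^d .$$

A fixed design that repeats every node $n$ times supports this walk and has fewer than $n2^d$ rounds. This proves (b).

A feature tree needs only the $nd$ rounds at the visited nodes, and it is a fixed design when the shattered tree is constant. For (a), replace $d$ by $\min(d,T)$ and take $n=\lfloor T/d\rfloor\ge T/(2d)$. ∎

In particular, for every $\gamma>0$,

$$r_T^*\ge c\,M_T(\mathrm{fat}_\gamma(\mathcal H),\gamma,\gamma).\tag{3}$$

The next lemma avoids the factor $\log T$ incurred by a covering argument. It uses a potential summed over scales. Related multiscale arguments for realizable regression appear in [8], [9].

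**Lemma 2.** *For every class $\mathcal H$ and every $\gamma>0$,*

$$r_T^a\le14\gamma T+5\sum_{k\ge0}\mathrm{sfat}_{2^k\gamma}(\mathcal H).$$

*Proof:* Assume the sum is finite. For nonempty $V\subseteq\mathcal H$, let $\Psi(V)=\sum_{k\ge0}\mathrm{sfat}_{2^k\gamma}(V)$, and let $S_n(V)$ be the supremum of $S(V|\mathbf x)$ over feature trees of depth $n$. Since $\log64<5$, it suffices to prove

$$S_n(V)\le(1+14\gamma)^n\,64^{\Psi(V)}.\tag{4}$$

We use induction on $n$, starting from $S_0(V)=1$.

Fix a tree with root feature $x$. Partition $V$ into the nonempty sets among

$$V_j=\{h\in V:j\gamma\le h(x)<(j+1)\gamma\},$$

and let $i$ maximize $\Psi(V_i)$.

Suppose $|j-i|=l\ge1$. If $2^k\le l-1$, then $V_i$ and $V_j$ are separated at $x$ by an interval of length $2^k\gamma$. They cannot both have the same $\mathrm{sfat}_{2^k\gamma}$ as $V$, since joining their shattered trees under $x$ would give a deeper one. There are $\lceil\log_2l\rceil$ such $k$, so

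$$2\Psi(V_j)\le\Psi(V_i)+\Psi(V_j)\le2\Psi(V)-\log_2l .$$

Hence $64^{\Psi(V_j)}\le l^{-3}64^{\Psi(V)}$.

Let $q$ be the Bernoulli distribution with mean $i\gamma$. Every $h\in V_j$ gives the first label probability at most $q(y_1)+(|j-i|+1)\gamma$. Therefore

$$\sup_{h\in V}P_h(y^n)\le q(y_1)\sup_{h\in V}P_h(y_2^n|y_1)+\gamma\sum_j(|j-i|+1)\sup_{h\in V_j}P_h(y_2^n|y_1).$$

Summing over $y^n$ yields

$$S(V|\mathbf x)\le S_{n-1}(V)+2\gamma\sum_j(|j-i|+1)S_{n-1}(V_j).$$

Now (4) follows from the induction hypothesis and the inequality $2\big(1+2\sum_{l\ge1}(l+1)l^{-3}\big)<14$. ∎

We also need a bound that records where in $[0,1]$ the shattering takes place. For $0<\gamma\le\mu\le1$, put

$$D(\gamma,\mu)=\max\{\mathrm{sfat}_\gamma(\mathcal H\wedge\mu),\ \mathrm{sfat}_\gamma((1-\mathcal H)\wedge\mu)\},$$

$$\Phi_T=\sup_{0<\gamma\le\mu\le1}M_T\big(D(\gamma,\mu),\gamma/\sqrt\mu,\gamma\big).$$

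A tree shattered by either truncated class is also shattered by $\mathcal H$, after reflection in the second case, and its intervals satisfy $m(a,b)\le\mu$. The proof below applies chaining, as used for logarithmic loss in [10], [7], to these truncations.

**Lemma 3.** *For every class and every $T\ge2$, we have $r_T^a\le C(1+\Phi_T)(\log T)^3$.*

*Proof:* Fix a feature tree. Call a real sequence *predictable* if its $t$th term is a function of $y^{t-1}$. We use the following result of [4]. For $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $0<\gamma\le1$, there is a *$\gamma$-cover* consisting of at most $(2eT/\gamma)^{\mathrm{sfat}_\gamma(\mathcal F)}$ predictable sequences. This means that for every $f\in\mathcal F$ and $y^T$, one of them is within $\gamma$ of $f(x_t)$ for all $t$.

*Covers.* Let $R=2(1+\Phi_T)$ and $\epsilon=R/T$. We may assume $\epsilon<1/2$, since otherwise $r_T^a\le T\le2R$. A *level* is a number $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge\epsilon$. Put

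$$\gamma_{\mu,j}=2^{-j}\sqrt{\epsilon\mu},\qquad J_\mu=\max\{j\ge0:\gamma_{\mu,j}>\epsilon/2\}.$$

There are $O(\log T)$ levels. Each has $J_\mu=O(\log T)$ and $\gamma_{\mu,J_\mu}\le\epsilon$.

For $j\le J_\mu$ we have $\gamma_{\mu,j}T>\Phi_T$. The definition of $\Phi_T$ then gives

$$D(\gamma_{\mu,j},\mu)\le\max\Big\{\Phi_T,\ \frac{\Phi_T^2\,\mu}{\gamma_{\mu,j}^2T}\Big\}\le4^jR.$$

Take $\gamma_{\mu,j}$-covers of both truncated classes for every level with $J_\mu\ge j$, and let $\mathcal V_j$ be their Cartesian product. Then

$$\log|\mathcal V_j|\le C4^jR(\log T)^2.\tag{5}$$

Given $h$ and $y^T$, choose for each $j$ an element $v_j\in\mathcal V_j$ approximating the corresponding truncations of $h_t=h(x_t)$.

*A coarse predictor.* Let $p_t$ be the least $p\in[0,1]$ such that, at every level $\mu$, the numbers $p\wedge\mu$ and $(1-p)\wedge\mu$ are within $\gamma_{\mu,0}$ of the corresponding entries of $v_0$ at time $t$. On histories where no such $p$ exists, set $p_t=1/2$. Along the given $y^T$ one exists, namely $h_t$.

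Let $g_t$ be $p_t$ clipped to $[\epsilon,1-\epsilon]$, and let $m_t=\min(g_t,1-g_t)$. Let $\mu_t$ be the smallest level that is at least $\min(1,16m_t)$, so that $\mu_t\le32m_t$. These sequences are predictable and determined by $v_0$.

Suppose $g_t\le1/2$, the other case being symmetric. Then $p_t\le g_t$ and

$$|h_t\wedge\mu_t-p_t\wedge\mu_t|\le2\sqrt{\epsilon\mu_t}.$$

If $\mu_t<1$, the right side is at most $\mu_t/2$ and $p_t\le\mu_t/16$, which forces $h_t<\mu_t$. So truncation at $\mu_t$ changes neither $h_t$ nor $p_t$, as is also the case when $\mu_t=1$. It follows that $|h_t-g_t|\le3\gamma_{\mu_t,0}$.

*Chaining.* Put $u_{0,t}=g_t$. For $1\le j\le J_{\mu_t}$, let $u_{j,t}$ be the entry of $v_j$ for $\mathcal H\wedge\mu_t$ if $g_t\le1/2$, and one minus the entry for $(1-\mathcal H)\wedge\mu_t$ otherwise. Set $\Delta_{j,t}=u_{j,t}-u_{j-1,t}$ for these $j$, and $\Delta_{j,t}=0$ for larger $j$. Then

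$$|\Delta_{j,t}|\le9\gamma_{\mu_t,j},\qquad\Big|h_t-g_t-\sum_{j\ge1}\Delta_{j,t}\Big|\le3\epsilon.\tag{6}$$

The sequence $\Delta_j$ is predictable and determined by $(v_0,v_{j-1},v_j)$. For arbitrary such triples and histories, redefine $\Delta_{j,t}$ to be zero wherever the first inequality in (6) fails.

Let $\xi_t=(y_t-g_t)/(g_t(1-g_t))$. The likelihood ratio of $h_t$ to $g_t$ in round $t$ is $1+(h_t-g_t)\xi_t\le e^{(h_t-g_t)\xi_t}$. For fixed $v_0$, define

$$Z_0=3\epsilon\sum_t|\xi_t|,\qquad Z_j=\max\sum_t\Delta_{j,t}\xi_t\quad(j\ge1),$$

where the maximum is over the at most $|\mathcal V_{j-1}||\mathcal V_j|$ choices of $\Delta_j$. Writing $\mathbb E_g$ for expectation when the labels are drawn according to $g$, we obtain

$$S(\mathcal H|\mathbf x)\le\sum_{v_0\in\mathcal V_0}\mathbb E_g\exp\Big(\sum_{j\ge0}Z_j\Big).\tag{7}$$

We have $|\xi_t|\le1/m_t$. Given the past, $\xi_t$ has mean zero, mean absolute value $2$, and variance at most $2/m_t$. Since $\epsilon|\xi_t|\le1$, this gives $\log\mathbb E_ge^{2Z_0}\le C\epsilon T=CR$.

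If $\Delta_{j,t}\ne0$, then $2^j<2\sqrt{\mu_t/\epsilon}$. By (6), the martingale differences $4^j\Delta_{j,t}\xi_t$ are therefore bounded by an absolute constant, and their conditional variances are at most $C4^j\epsilon$. We apply $e^z\le1+z+Cz^2$ on this bounded range, bound the maximum of exponentials by their sum, and use (5). The result is

$$\log\mathbb E_ge^{4^jZ_j}\le C4^jR(\log T)^2\qquad(j\ge1).$$

Since $\frac12+\sum_{j\ge1}4^{-j}<1$, Hölder's inequality gives

$$\log\mathbb E_g\exp\Big(\sum_{j\ge0}Z_j\Big)\le\frac12\log\mathbb E_ge^{2Z_0}+\sum_{j\ge1}4^{-j}\log\mathbb E_ge^{4^jZ_j}.$$

Only $O(\log T)$ values of $j$ occur, so the right side is at most $CR(\log T)^3$. The lemma follows from (7) and from (5) with $j=0$. ∎

We now describe the examples. A *block* of depth $D\ge1$ has a *cube part* with $D+2$ features and a *threshold part* with $2^D-1$ ordered features. Each part has a base value and an upper value. For some *gap* $\gamma\in(0,1/2]$, this pair is either $(0,\gamma)$, and the part is called *low*, or $(\frac12,\frac12+\gamma)$, and the part is called *central*.

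Take a finite or infinite sequence of blocks with depths satisfying $D_{k+1}\ge D_k+2$, all parts having disjoint feature sets. Let $h_0$ assign each feature its base value. A cube part contributes all functions obtained from $h_0$ by raising a subset of its features to the upper value. A threshold part contributes those obtained by raising a final segment of its features, possibly empty. The class $\mathcal H$ is the union of these families. Its domain is countable, so it can be placed in $[0,1]$.

**Lemma 4.** *(a) Let $\phi:[0,1]\to\mathbb R$. Let $\kappa_k$ and $\lambda_k$ be the absolute differences of $\phi$ between the upper and base values in the $k$th cube part and the $k$th threshold part. Suppose $\lambda_k\le\kappa_k$ for all $k$, and $\kappa_k\to0$ if there are infinitely many blocks. Then $\phi\circ\mathcal H$ is $1$-balanced and has finite shattering numbers.*

*(b) For a part with gap $\gamma$ in a block of depth $D$, let $L=\min(D,\gamma T)$ if the part is low and $L=M_T(D,\gamma,\gamma)$ if it is central. A threshold part forces $r_T^a\ge cL$. On every fixed design, the family of a threshold part has Shtarkov sum at most $T+1$, and that of a cube part has Shtarkov sum at most $e^{3L}$.*

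*Proof:* (a) Fix a scale $u>0$. If no $\kappa_k$ is at least $u$, both shattering numbers vanish. Otherwise let $k$ be the largest index with $\kappa_k\ge u$. The $k$th cube gives $\mathrm{fat}_u\ge D_k+2$.

A tree shattered at scale $u$ can use only features of the first $k$ blocks. The number of restrictions of $\mathcal H$ to those features is at most

$$\sum_{i\le k}\big(2^{D_i+2}+2^{D_i}\big)\le\tfrac{20}{3}\,2^{D_k}<2^{D_k+3}.$$

Shattering a tree of depth $d$ requires $2^d$ distinct restrictions. Hence $\mathrm{sfat}_u\le D_k+2$.

(b) By binary search, a threshold part shatters a tree of depth $D$. Apply Lemma 1(a), with $\eta=\sqrt\gamma$ in the low case and $\eta=\gamma$ in the central case. On a fixed design, the same family has at most $T+1$ restrictions.

For a cube part, suppose its $i$th feature occurs $n_i$ times. The Shtarkov sum factors as $\prod_i(1+\tau_i)$, where $\tau_i$ is the total variation distance between the two possible laws of those $n_i$ labels. Always $\tau_i\le\min(1,n_i\gamma)$. In the central case the relative entropy per label is at most $4\gamma^2$, so Pinsker's inequality also gives $\tau_i\le\gamma\sqrt{2n_i}$. Using $D+2\le3D$, $\sum_in_i\le T$ and the Cauchy–Schwarz inequality, we get $\sum_i\tau_i\le3L$. ∎

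We are ready to prove the theorem.

*Proof of part (ii):* Let $R=T^{1/3}\rho^{2/3}$. Take one block of depth $D=\lceil R\rceil\le3R$, with a central cube part and a low threshold part, both of gap $\gamma=R/(2T)$. By Lemma 4 with $\phi$ the identity, the class is $1$-balanced and $r_T^a\ge cR$. Since $\gamma\sqrt{DT}\le\rho$,

$$r_T^*\le\log(T+1+e^{3\rho})\le C\rho .$$

*Proof of (1):* By (3), we can choose $\rho=C(1+r_T^*)$ so that $M_T(\mathrm{fat}_u,u,u)<\rho$ for all $u>0$. If $\rho\ge T$, then (1) follows from $r_T^a\le T$. Otherwise put $\gamma=(\rho/T)^{2/3}$. For $u\ge\gamma$ we have $uT\ge\rho$, and hence

$$\mathrm{fat}_u\le\rho+\frac{\rho^2}{u^2T}.$$

Also $\mathrm{fat}_u=0$ for $u>1$. Lemma 2 at scale $K\gamma$, together with the balance condition, gives

$$r_T^a\le C_K\Big(\gamma T+\frac{\rho^2}{\gamma^2T}+\rho\Big(1+\log\frac T\rho\Big)\Big).$$

The first two terms equal $T^{1/3}\rho^{2/3}$, and the third is at most a constant multiple of this.

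*Proof of (2):* We may assume that $T$ is large in terms of $K$. If $\Phi_T\le T^{0.3}$, then (2) follows from Lemma 3. Otherwise we show that $r_T^*\ge c\log T$, so that (2) follows from (1).

Assume, then, that $\Phi_T>T^{0.3}$ and $r_T^*\le\log T$. There are $\gamma\le\mu$ such that, with $D=D(\gamma,\mu)$,

$$\min\{D,\ \gamma\sqrt{DT/\mu},\ \gamma T\}>T^{0.3}.\tag{8}$$

Balance gives $\mathrm{fat}_{\gamma/K}\ge D/K$, so (3) implies $M_T(D,\gamma,\gamma)\le C_K\log T$. By (8), this is possible only if $\gamma\sqrt{DT}\le C_K\log T$. Using (8) again, we obtain

$$\sqrt\mu\le C_KT^{-0.3}\log T,\qquad\gamma>T^{-0.7},\qquad\frac\gamma{\sqrt\mu}\ge\frac{T^{-0.4}}{C_K\log T}.$$

Cut a tree witnessing $D(\gamma,\mu)$ at depth $d=\lfloor0.1\log_2T\rfloor$, and take $n=\lfloor T^{0.9}\rfloor$. Then $n2^d\le T$, and both $\gamma n$ and $\gamma\sqrt{n/\mu}$ exceed $1$. Lemma 1(b) with $\eta=\gamma/\sqrt\mu$ gives $r_T^*\ge c\log T$. ∎

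### B. Proof of Theorem 2

Let $p=\min(2\alpha,1)/(1-\alpha)$, so that $\beta(\alpha)=p/(p+1)$.

*Proof of part (i):* By (3), there is an $A\ge1$ with $M_T(\mathrm{fat}_\gamma,\gamma,\gamma)<AT^\alpha$ for all $T$ and $\gamma$. Fix $\gamma\le1$ and suppose $d=\mathrm{fat}_\gamma\ge1$. We use two horizons.

At $T=\lceil(A/\gamma)^{1/(1-\alpha)}\rceil$ we have $\gamma T\ge AT^\alpha$, which rules out $d\ge T$. Hence $d=O(\gamma^{-1/(1-\alpha)})$.

At $T=\lceil d/\gamma^2\rceil$ we have $M_T(d,\gamma,\gamma)=d$, so $d\le A(2d/\gamma^2)^\alpha$. Hence $d=O(\gamma^{-2\alpha/(1-\alpha)})$.

Together with balance, these bounds give $\mathrm{sfat}_\gamma=O(\gamma^{-p})$. Lemma 2 with $\gamma=T^{-1/(p+1)}$ yields $r_T^a=O(T^{p/(p+1)})$.

*Proof of part (ii):* For each $k\ge1$, take a block of depth $D_k=2^k$ with a central cube part and a low threshold part, both of gap $\gamma_k=\frac12D_k^{-1/p}$. By Lemma 4(a), the class is $1$-balanced with finite shattering numbers. Choosing $D_k\asymp T^{p/(p+1)}$ in Lemma 4(b) gives $r_T^a=\Omega(T^{p/(p+1)})$.

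For the $k$th cube, the quantity $L$ of Lemma 4 satisfies

$$L\le\min\{D_k,\ D_k^{1/2-1/p}\sqrt T,\ D_k^{-1/p}T\}\le T^\alpha.\tag{9}$$

To check the last inequality for $p\le2$, note that $\alpha=p/(p+2)$. Use the first term if $D_k\le T^\alpha$ and the second otherwise. For $p\ge2$ we have $\alpha=1-1/p$. Use the second term if $D_k\le T$ and the third otherwise.

Only $O(\log T)$ blocks have $\gamma_k>1/T$. The functions from all other blocks lie between $h_0$ and $h_0+1/T$, so their joint Shtarkov sum is at most $(1+1/T)^T\le e$. Consequently

$$r_T^*\le\log\Big(e+O(\log T)\big(T+1+e^{3T^\alpha}\big)\Big)=O(T^\alpha).$$

Conversely, $L=\Omega(T^\alpha)$ in (9) when $D_k\asymp T^\alpha$ for $p\le2$, and when $D_k\asymp T$ for $p\ge2$. Thus (3) gives $r_T^*=\Omega(T^\alpha)$. Part (i) supplies the matching upper bound on $r_T^a$.

*Proof of part (iii):* On $(0,1/2]$, the function $\beta(\alpha)-\alpha$ has maximum $3-2\sqrt2$, attained at $\alpha=\sqrt2-1$. On $[1/2,1)$ it equals $(1-\alpha)^2/(2-\alpha)\le1/6<3-2\sqrt2$.

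Let $\alpha_0=\limsup_T\log(1+r_T^*)/\log T$, and consider horizons along which this limit is attained. If $\alpha_0=1$, the claim follows from $r_T^a\le T$. Otherwise apply part (i) with $\alpha_0<\alpha<\min(1,\alpha_0+\varepsilon/2)$. ∎

### C. Proof of Theorem 3

The number $s=(\sqrt{17}-1)/4$ lies in $(1/2,1)$ and satisfies

$$\theta=1-s=\frac{2s-1}{2s+1}.\tag{10}$$

*Proof of part (i):* Let $u>0$ be small, and put $v=u^s$ and $\ell=\log(1/u)$. We use one block with the value pairs $(0,u)$ and $(\frac12,\frac12+v)$. Give the cube part the pair on which the absolute difference of $\phi$ is larger, breaking ties arbitrarily, and give the threshold part the other pair. By Lemma 4(a), $\phi\circ\mathcal H$ is $1$-balanced for every depth $D$.

If the cube is central, take $T=\lceil\ell u^{-s-1/2}\rceil$ and $D=\lceil uT\rceil$. Then $v\sqrt{DT}\le C\ell$ and $\log T\asymp\ell$. Lemma 4(b) gives

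$$1+r_T^*\le C\ell,\qquad r_T^a\ge cuT\ge c\ell u^{1/2-s}.$$

Since $T/\log T\asymp u^{-s-1/2}$, the claim follows from (10).

If the cube is low, take $T=D=\lceil\ell/u\rceil$. Now Lemma 4(b) gives

$$1+r_T^*\le C\ell,\qquad r_T^a\ge cvT\ge c\ell u^{s-1}.$$

Since $T/\log T\asymp1/u$, the claim again follows from (10). In both cases $T\to\infty$ as $u\to0$.

*Proof of part (ii):* For $0\le a<b$ we have $s(b-a)b^{s-1}\le b^s-a^s\le(b-a)b^{s-1}$. Applying this to $[a,b]$ and to $[1-b,1-a]$ shows that, for $0\le a<b\le1$ and $m=m(a,b)$,

$$s(b-a)m^{s-1}\le\phi(b)-\phi(a)\le2(b-a)m^{s-1}.\tag{11}$$

Fix $\gamma\le\mu$ with $D=D(\gamma,\mu)\ge1$, and put

$$R=M_T(D,\gamma/\sqrt\mu,\gamma),\qquad\eta=\gamma\mu^{s-1}\le1.$$

By (11), $\mathrm{sfat}_{s\eta}(\phi\circ\mathcal H)\ge D$. Balance gives $\mathrm{fat}_{s\eta/K}(\phi\circ\mathcal H)\ge D/K$.

Pull the corresponding witness intervals back through the increasing bijection $\phi:[0,1]\to[-1,1]$. By (11), each resulting interval satisfies $(b-a)m^{s-1}\ge\eta'$, where $\eta'=s\eta/(2K)$. Since $b-a\le m\le1$ and $1/2<s<1$, this implies

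$$b-a\ge(\eta')^{1/s},\qquad b-a\ge\eta'\sqrt m .$$

By Lemma 1(a) for constant trees, there is a $\rho=C_K(1+r_T^*)\ge1$ such that

$$\min\{D,\ \eta\sqrt{DT},\ \eta^{1/s}T\}\le\rho .$$

We show that $R\le\rho T^\theta$ whichever term attains this minimum.

If $D\le\rho$, then $R\le\rho$. If $\eta^{1/s}T\le\rho$, then $R\le\gamma T\le\eta T\le\rho^sT^{1-s}\le\rho T^\theta$.

Finally, suppose $\eta\sqrt{DT}\le\rho$. Since $\gamma=\eta\mu^{1-s}$, we have the two bounds

$$R\le\gamma\sqrt{DT/\mu}\le\rho\mu^{1/2-s},\qquad R^3\le D(\gamma T)^2\le\rho^2\mu^{2-2s}T.$$

If $\mu\ge T^{-2/(2s+1)}$, the first bound and (10) give $R\le\rho T^\theta$. Otherwise the second gives $R^3\le\rho^2T^{3\theta}$, with the same conclusion.

Thus $\Phi_T\le\rho T^\theta$, and Lemma 3 completes the proof. ∎

### D. Proof of Proposition 1

Fix $\gamma\le\mu$. By hypothesis, one of the two classes truncated at $\mu$ has $\mathrm{fat}_{\gamma/K}\ge D(\gamma,\mu)/K$. The corresponding constant trees are shattered by $\mathcal H$ with intervals satisfying $m(a,b)\le\mu$. Lemma 1(a) gives

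$$r_T^*\ge cK^{-3/2}M_T\big(D(\gamma,\mu),\gamma/\sqrt\mu,\gamma\big).$$

Hence $\Phi_T\le C_Kr_T^*$, and Lemma 3 applies. ∎

## References

[1] C. Wu, M. Heidari, A. Grama, and W. Szpankowski, "Sequential vs. fixed design regrets in online learning," in *IEEE International Symposium on Information Theory*, 2022.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, pp. 3–17, 1987.

[3] Z. Liu, I. Attias, and D. M. Roy, "Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood," arXiv:2410.03849, 2024.

[4] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probability Theory and Related Fields*, vol. 161, pp. 111–153, 2015.

[5] B. Bilodeau, D. J. Foster, and D. M. Roy, "Tight bounds on minimax regret under logarithmic loss via self-concordance," in *International Conference on Machine Learning*, pp. 919–929, 2020.

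[6] C. Wu, M. Heidari, A. Grama, and W. Szpankowski, "Precise regret bounds for log-loss via a truncated Bayesian algorithm," arXiv:2205.03728, 2022.

[7] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," arXiv:2503.17823, 2025.

[8] C. Daskalakis and N. Golowich, "Fast rates for nonparametric online learning: From realizability to learning in games," in *ACM Symposium on Theory of Computing*, 2022.

[9] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

[10] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, pp. 247–264, 2001.
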